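# How Accurate Can Trimmed Quantile Regression Be? An Exact Trade-off with the Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least trimmed quantile regression (LTQR) attains any breakdown point $\varepsilon\le 1/2$ at any quantile level $\tau$ by minimizing a measure of spread of the residuals. We determine what this robustness costs when the error distribution depends on the covariates. Estimators are treated as functionals on compactly supported distributions. The breakdown point is taken at a distribution with a bounded density. Accuracy is the worst-case conditional coverage error over one-way layouts, after the best correction of the intercept. With $q=\min\{\tau,1-\tau\}$, the infimum of this error over all spread-minimizing estimators with breakdown point at least $\varepsilon$ is exactly
$$\min\{(1-q)\varepsilon,\ (\varepsilon+q)/3,\ q\}.$$
The error of LTQR is $\min\{(1-q)\varepsilon,q\}$. Thus LTQR is optimal in this class unless $q/(2-3q)<\varepsilon<2q$. In that range an explicit estimator improves on it and comes arbitrarily close to the bound.

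*Key words:* Quantile regression, Least trimmed quantile regression, Breakdown point, Heteroscedasticity, Minimax lower bound

## 1. Introduction

Consider the linear quantile regression model
$$P(y\le \beta_0+x^T\beta\mid x)=\tau,\qquad 0<\tau<1, \tag{1}$$
in which the conditional distribution of the response may otherwise depend on $x$ in any way. The estimator of Koenker and Bassett (1978) minimizes the mean of $\rho_\tau(r)=r\psi(r)$ over the residuals $r$, where $\psi(r)=\tau-1_{\{r\le0\}}$. It recovers the coefficients of (1), but leverage points can break it down.

Neykov, Čížek, Filzmoser and Neytchev (2012) proposed to discard the fraction $\varepsilon$ of largest losses. Their least trimmed quantile regression (LTQR) extends the least trimmed absolute deviation estimator (Tableman, 1994; Hawkins and Olive, 1999). For $\varepsilon\le1/2$, its asymptotic breakdown point (BDP) is $\varepsilon$ whatever the value of $\tau$. It also avoids the nested optimization used by Rousseeuw and Hubert (1999) and Adrover et al. (2004). In exchange, its intercept needs a separate correction, and its slopes were shown to be consistent only when the error distribution does not depend on $x$. In that case all regression quantiles are parallel. This leaves two questions. How large can the error of LTQR be under (1)? Could another function of the residuals do better at the same BDP?

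The closest optimality results concern other quantities. Yohai and Zamar (1993) found the minimax contamination bias among residual admissible estimators, and Berrendero and Zamar (2001) computed maximum bias curves in models with an intercept. Hössjer (1992) bounded the efficiency of S-estimators with a given BDP. Fasano et al. (2012) proved Fisher consistency of S- and MM-slopes for asymmetric errors independent of the covariates. The loss functions consistent for a quantile are known (see Gneiting, 2011), but a trimmed sum is not the mean of a fixed loss. More recently, Klooster and Nielsen (2025) studied the inconsistency of M-estimators under contamination, and You and Liu (2026) characterized the qualitative robustness of estimators based on trimmed losses. We know of no earlier lower bound for the error under (1) as a function of the BDP.

In this paper both questions are answered exactly for estimators that minimize a measure of spread of the residuals, with accuracy measured over one-way layouts. Throughout,
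$$q=\min\{\tau,1-\tau\},\qquad \bar\tau=1-q,\qquad \Phi(\varepsilon)=\min\Big\{\bar\tau\varepsilon,\ \frac{\varepsilon+q}{3},\ q\Big\}. \tag{2}$$
We show that $\Phi(\varepsilon)$ is the infimum of the worst-case coverage errors compatible with a BDP of $\varepsilon$. The first and third branches are attained by LTQR. The second requires a new estimator.

Section 2 defines the estimators and the two measures of performance. The lower bounds are stated in Section 3 and the matching upper bounds in Section 4. Section 5 gives examples and Section 6 concludes. The proofs are collected at the end.

## 2. Estimators that minimize a spread

All distributions in this paper have compact support. A real-valued function $D$ of the distribution of a random variable $r$ is called a *spread criterion* if
$$D(g(r))\le D(r)\quad\text{for every nondecreasing 1-Lipschitz function } g. \tag{3}$$
This is monotonicity in the spread order of Bickel and Lehmann (1979), and it implies $D(r+a)=D(r)$. No continuity, symmetry or scale equivariance is assumed. For $(x,y)\sim P$, with $x$ of any dimension, the set of slope estimates is
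$$T_D(P)=\arg\min_b D(y-x^Tb).$$

Suppose that an objective function $S\ge0$ of the residual distribution satisfies $S(r')\le S(r)$ whenever $r'$ lies between $0$ and $r$ almost surely. Then $D(r)=\inf_aS(r-a)$ is a spread criterion, because $g(r)-g(a)$ lies between $0$ and $r-a$. The class therefore contains the Koenker–Bassett estimator, least median and least trimmed squares (Rousseeuw, 1984), and S-estimators (Rousseeuw and Yohai, 1984). It also contains LTQR with trimming proportion $\varepsilon$:
$$D^{\rm LTQR}_\varepsilon(r)=\min_aS_\varepsilon(r-a),\qquad S_\varepsilon(r)=\min\big\{E[\rho_\tau(r)\chi]:\ 0\le\chi\le1,\ E\chi=1-\varepsilon\big\}, \tag{4}$$
where $\chi$ ranges over random weights.

Robustness is measured at one reference distribution, whose choice will not affect the results.

**Assumption R.** The distribution $P_0$ of $(x,y)\in\mathbb R^p\times\mathbb R$, $p\ge1$, has compact support and a bounded density.

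We say that $D$ *resists* the level $e\in(0,1)$ if the sets $T_D((1-e)P_0+eH)$, for all compactly supported $H$, are nonempty and lie in one bounded set. It then resists all smaller levels as well. The BDP $\varepsilon^*(D)$ is the supremum of the levels resisted, or $0$ if there are none.

Accuracy is measured on uncontaminated *one-way layouts*. A layout has a group label $z\in\{1,\dots,m\}$, $m\ge2$, with $\pi_j=P(z=j)>0$. The vector $x$ consists of the indicators of groups $2,\dots,m$, and $y$ has a bounded density in each group. Model (1) holds in every layout. The *coverage error* of a slope $b$ is
$$\Delta(P,b)=\min_a E\big|P(y\le a+x^Tb\mid x)-\tau\big|. \tag{5}$$
It is zero exactly when $b$ is a correct slope in (1). Since the intercept is chosen optimally, a lower bound on (5) applies to every method of correcting the intercept. Letting $a\to\pm\infty$ shows that $\Delta(P,b)\le q$ for every $b$. Finally, put
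$$\Delta(D)=\sup\{\Delta(P,b):\ P\text{ a layout},\ b\in T_D(P)\},$$
where a layout with empty $T_D(P)$ is assigned the value $q$. The Koenker–Bassett criterion has $\Delta(D)=0$.

## 3. The lower bound

**Theorem 1.** *Let Assumption R hold and let $0<\varepsilon\le1/2$. Every spread criterion with $\varepsilon^*(D)\ge\varepsilon$ satisfies $\Delta(D)\ge\Phi(\varepsilon)$.*

The bound comes from the form of the estimator. For $\tau=1/2$, the deepest regression fits the group medians in every layout, and yet it has BDP $1/3$ at the regular models of Van Aelst and Rousseeuw (2000). A spread criterion sees only the pooled residuals, and one pooled distribution can be divided into groups in many ways. The proof chains a long sequence of such divisions. If the error were below $\Phi(\varepsilon)$, repeated refitting would turn a narrow distribution with remote outliers into a distribution with uniformly small density, without ever increasing $D$. A robust criterion must rank these two distributions in the opposite order.

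The layouts in that proof have many groups. For small $\varepsilon$, two are enough.

**Theorem 2.** *Let Assumption R hold and let $0<\varepsilon\le q/(2+2\bar\tau)$. Every spread criterion with $\varepsilon^*(D)\ge\varepsilon$ has worst-case coverage error at least $\bar\tau\varepsilon$ over the layouts with two groups of probability $1/2$ each.*

## 4. Attaining the bound

**Theorem 3.** *Let Assumption R hold and let $0<\varepsilon\le1/2$. Then $\varepsilon^*(D^{\rm LTQR}_\varepsilon)\ge\varepsilon$ and*
$$\Delta(D^{\rm LTQR}_\varepsilon)=\min\{\bar\tau\varepsilon,\ q\}.$$

The statement on the BDP is a functional counterpart of Theorem 1 of Neykov et al. (2012).

It remains to reach the middle branch of (2). Let $\varepsilon<2q$, so that $\gamma=(\varepsilon+q)/3<q$, and define
$$S^\circ(r)=\sup_{c\ge0}\big\{E[\,|\psi(r)|\min(|r|,c)\,]-c\gamma\big\},\qquad D^\circ(r)=\min_aS^\circ(r-a).$$
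This is the check loss with the largest absolute residuals trimmed under a budget $\gamma$. A positive residual uses $\tau$ units of the budget and a negative one uses $1-\tau$. Next, let $w_k(r)$ be the smallest $\ell$ such that some $k$ closed intervals of length $\ell$ together carry probability at least $1-\varepsilon$. For $0<\eta<1/2$, put
$$D_{\varepsilon,\eta}=\min\{D^\circ+\eta w_2,\ w_1\}. \tag{6}$$
Each of $D^\circ$, $w_1$ and $w_2$ satisfies (3), and hence so does $D_{\varepsilon,\eta}$.

**Theorem 4.** *Let Assumption R hold, and let $0<\varepsilon\le1/2$, $\varepsilon<2q$ and $0<\eta<1/2$. Then $\varepsilon^*(D_{\varepsilon,\eta})\ge\varepsilon$ and*
$$\Delta(D_{\varepsilon,\eta})\le(\varepsilon+q)/3+2\eta .$$

Theorems 1, 3 and 4 together give the exact trade-off.

**Corollary.** *Under Assumption R, for all $0<\tau<1$ and $0<\varepsilon\le1/2$,*
$$\inf\{\Delta(D):\ D\text{ a spread criterion},\ \varepsilon^*(D)\ge\varepsilon\}=\Phi(\varepsilon).$$
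*LTQR with trimming proportion $\varepsilon$ attains the infimum if and only if $\varepsilon\le q/(3\bar\tau-1)$ or $\varepsilon\ge2q$.*

In particular, LTQR is optimal for every $\varepsilon\le1/2$ when $0.4\le\tau\le0.6$. In all cases its error is at most $3\bar\tau/(1+\bar\tau)<3/2$ times the optimum.

## 5. Examples

### 5.1. Least favorable layouts for LTQR

Let $\tau\ge1/2$, and write $U[s,t]$ for the uniform distribution on $[s,t]$. Fix $0<\theta<1-\varepsilon$, a positive integer $J$ and a large $M$. Consider $J+1$ groups whose responses have the subprobability distributions
$$(1-\varepsilon-\theta)\,U[-\tau,q]\quad(j=0),\qquad \frac\theta J\,U[-\tau,q]+\frac\varepsilon J\,U[jM,(j+1)M]\quad(j=1,\dots,J). \tag{7}$$
The proof of Theorem 3 shows that LTQR trims exactly the remote parts and has the unique slope $b=0$. Its coverage error is at least $\min\{\tau\varepsilon,q\}-2\theta-1/J$.

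### 5.2. Numerical values

Table 1 evaluates the formulas at the three quantile levels used in the simulations of Neykov et al. (2012). At $\tau=0.9$, a BDP of 20% already forces the error $0.1$. This is also the worst-case error of setting all slopes to zero.

Table 1: Worst-case coverage error of LTQR and the optimum $\Phi(\varepsilon)$.

| $\tau$ | $\varepsilon$ | LTQR | Optimum |
|---|---|---|---|
| 0.50 | 0.10 | 0.050 | 0.050 |
| 0.50 | 0.50 | 0.250 | 0.250 |
| 0.75 | 0.20 | 0.150 | 0.150 |
| 0.75 | 0.30 | 0.225 | 0.183 |
| 0.90 | 0.04 | 0.036 | 0.036 |
| 0.90 | 0.10 | 0.090 | 0.067 |
| 0.90 | 0.20 | 0.100 | 0.100 |

## 6. Summary and conclusions

For estimators that minimize a spread of the residuals, the price of a given BDP has been determined at every quantile level. LTQR pays exactly this price under light trimming, under heavy trimming, and at central quantiles. Elsewhere it can be improved, by a factor smaller than $3/2$.

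These are worst-case results about functionals, and the unfavorable layouts have long tails that differ between groups. The criterion (6) serves to prove sharpness; its efficiency and computation are not studied. The lower bounds do not cover two-stage estimators, leverage weights or nested optimization. They show that some such departure from (3) is needed for a guarantee better than $\Phi(\varepsilon)$.

## Proofs

Replacing $y$ by $-y$, $D(r)$ by $D(-r)$ and $\tau$ by $1-\tau$ preserves all the statements. We therefore assume $\tau\ge1/2$, so that $\bar\tau=\tau$ and $\psi(r)=1_{\{r>0\}}-q$. In a layout, put
$$G_j(a)=P(z=j,\ y>a)-q\pi_j .$$
An intercept and a slope correspond to arbitrary fitted values $a_1,\dots,a_m$, and the expectation in (5) equals $\sum_j|G_j(a_j)|$.

Assumption R provides constants $c_0,C_0>0$ such that, for every interval $I$,
$$P_0(y-x^Tb\in I)\le |I|/c_0\quad\text{for all }b,\qquad P_0(y-x^Tb\in I)\le C_0|I|/\|b\|\quad\text{for }b\ne0. \tag{8}$$
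These follow by integrating first over $y$, or first over $x$ in the direction of $b$.

For a probability measure $\omega$, let $Q(\omega,\ell)=\sup_t\omega([t,t+\ell])$ and $Q(\omega)=Q(\omega,1)$. Convolution with a probability measure does not increase $Q$. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961): there is an absolute constant $C$ such that, for probability measures $\omega_i$ and $\ell>0$,
$$Q(\omega_1*\dots*\omega_N,\ell)\le C\Big(\sum_{i=1}^N\{1-Q(\omega_i,\ell)\}\Big)^{-1/2}. \tag{9}$$

The first lemma uses the high-leverage contamination familiar from maximum bias theory (e.g., Yohai and Zamar, 1993).

**Lemma 1.** *Let $D$ resist the level $e$, and let $r_n\sim(1-e)U[0,1]+eU[n,2n]$. There is $\kappa>0$ such that $D(c_0r_n)<D(c_0r)$ for all $n\ge1$ and all $r$ with density at most $\kappa$.*

*Proof.* Let $B$ bound the norms of all slope estimates at level $e$, and put $b^*=(B+1,0,\dots,0)^T$. Choose $L$ such that $|y-x^Tb|\le L$ holds $P_0$-almost surely for all $\|b\|\le B+1$. Given $n$, take $M=c_0n+2L$. Let $H$ be the distribution of
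$$x=(s,0,\dots,0)^T,\qquad y=(B+1)s+v,$$
where $s\sim U[M,2M]$ and $v\sim U[-L,L]$ are independent. Under $P=(1-e)P_0+eH$, take $b\in T_D(P)$, and write $\hat r$ and $r^*$ for the residuals at $b$ and $b^*$. Since $b^*\notin T_D(P)$, we have $D(\hat r)<D(r^*)$.

The distribution function of $\hat r$ is $(1-e)F_1+eF_2$. Here $F_1$ is carried by $[-L,L]$ and has density at most $1/c_0$. Since $B+1-b_1\ge1$, $F_2$ is carried by $[M-L,\infty)$ and has density at most $1/M$. Let $F_3$ be the distribution function of $U[L,M-L]$, and put
$$g=c_0F_1+c_0(n-1)F_3+c_0nF_2 .$$
The three terms increase on non-overlapping intervals, with slopes at most one. Moreover, $g(\hat r)$ is distributed as $c_0r_n$. Hence $D(c_0r_n)\le D(\hat r)$.

The variable $r^*$ takes values in $[-L,L]$ and has density at least $e/(2L)$ there. Its quantile function is thus Lipschitz with constant $2L/e$. Put $\kappa=c_0e/(2L)$. If $r$ has density at most $\kappa$, composing this quantile function with the distribution function of $c_0r$ gives a nondecreasing 1-Lipschitz map. It sends the distribution of $c_0r$ to that of $r^*$, so $D(r^*)\le D(c_0r)$. □

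The criterion $r\mapsto D(c_0r)$ has the same worst-case errors as $D$, because the responses in a layout can be rescaled. When Lemma 1 is applied, we may therefore take $c_0=1$. With $U=U[0,1]$, the distribution of $r_n$ is $\omega_n*U$, where
$$\omega_n=(1-e)\delta_0+\frac en\sum_{i=n}^{2n-1}\delta_i .$$
To contradict Lemma 1, it suffices to pass from some $\omega_n*U$ to a distribution with density at most $\kappa$ without increasing $D$.

We now construct the groups used for this purpose. Fix $0<e<1/2$, and put $\alpha=\Phi(e)/q$ and $\varphi=e/\alpha$. Each term in (2) is at least $qe$, so $e\le\alpha\le1$. Also $q\alpha\le e$, so $q\le\varphi\le1$. The definition of $\Phi$ gives
$$\min\{\tau e,\ q\alpha,\ e+q-2q\alpha\}=\Phi(e). \tag{10}$$

For a finitely supported measure $\omega$ of mass $|\omega|$, define
$$G_\omega(a)=(\omega*U)((a,\infty))-q|\omega|=\int\{k(w-a)-q\}\,d\omega(w),$$
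where $k(t)=\min\{1,\max\{0,1+t\}\}$. The function $G_\omega$ is additive in $\omega$. Its absolute value and its Lipschitz constant are at most $|\omega|$.

Call a finitely supported probability measure $\omega$ *$u$-paired* if
$$\omega=\int\{\varphi\delta_h+(1-\varphi)\delta_t\}\,d\Gamma(h,t)+F, \tag{11}$$
where $F$ is a measure of mass $1-\alpha$, $\Gamma$ is a finitely supported measure of mass $\alpha$ on $\{t\le h\}$, and $\Gamma\{h\in I\}\le u$ for every closed interval $I$ of length one. If $Q(\omega)\le u$, then $\omega$ is $u$-paired: take $t=h$ and $F=(1-\alpha)\omega$.

**Lemma 2.** *Let $J$ be a positive integer and let $\omega$ be $u$-paired with $u\le1/J$. Then $\omega$ is a sum of nonnegative measures $\nu_1,\dots,\nu_{2J}$ with the following properties.*

*(i) For all $a$, $\sum_j|G_{\nu_j}(a)|\ge\Phi(e)-2/J$.*

*(ii) If the $\nu_j$ are translated by arbitrary amounts, their sum $\omega'$ is $Ju$-paired and satisfies $Q(\omega')\le2JQ(\omega)$.*

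*Proof.* We first arrange that
$$\text{no atom } w \text{ of } F \text{ satisfies } t<w\le h \text{ for an atom } (h,t) \text{ of } \Gamma. \tag{12}$$
If $\varphi=1$, replace each $t$ by $h$. If $\varphi<1$, the representations (11) with the given $h$-marginal of $\Gamma$ form a compact polytope, and we choose one that maximizes $\int t\,d\Gamma$. If (12) failed, we could move a small mass $\lambda$ of $\Gamma$ from $(h,t)$ to $(h,w)$, and the mass $(1-\varphi)\lambda$ of $F$ from $w$ to $t$. This would increase the integral.

Cut $\Gamma$ into $J$ parts of equal mass, consecutive in the order of $h$. Cut $F$ into $J$ consecutive parts of equal mass. Atoms are split when necessary. Through (11), these parts define the measures $\nu_j$. Translation preserves $t\le h$, and each part is dominated by the measure from which it was cut. This proves (ii).

For (i), fix $a$. Define the *excess* of a pair $(h,t)$ as $\varphi k(h-a)+(1-\varphi)k(t-a)-q$, and that of an atom $w$ of $F$ as $k(w-a)-q$. Then $G_{\nu_j}(a)$ is the integral of the excess over the corresponding part.

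Let $w^*$ be the largest atom of $F$ strictly below $a$, and put $s=\min\{q,k(w^*-a)\}$. If there is no such atom, put $s=0$. We have three bounds.

- A pair with $h\le a-1$ has excess $-q$.
- A pair with $h\ge a$ has excess at least $\varphi-q+(1-\varphi)s\ge0$. Indeed, if $w^*$ exists, then $t\ge w^*$ by (12).
- An atom $w$ of $F$ has absolute excess at least $q-s$. If $w\ge a$, its excess is $\tau\ge q$. If $w<a$ and $s<q$, then $k(w-a)\le s$.

Keep the parts of $\Gamma$ on which $h\le a-1$ throughout or $h\ge a$ throughout. With at most two exceptions, the other parts lie within $\{a-1<h<a\}$, so their total mass is at most $u+2\alpha/J$. Keep the parts of $F$ on which the excess does not take both signs. This omits at most one part, since $k$ is monotone.

The omitted mass is at most $3/J$, and there is no cancellation within a kept part. Hence
$$\sum_j|G_{\nu_j}(a)|\ge\Lambda(s)-\frac{3q}J,\qquad \Lambda(s)=\alpha\min\{q,\ \varphi-q+(1-\varphi)s\}+(1-\alpha)(q-s).$$
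The function $\Lambda$ is concave on $[0,q]$, and
$$\Lambda(0)=\min\{q,\ e+q-2q\alpha\},\qquad \Lambda(q)=\min\{q\alpha,\ \tau e\}.$$
Both values are at least $\Phi(e)$ by (10). Since $3q\le2$, (i) follows. □

*Proof of Theorem 1.* By continuity of $\Phi$, it suffices to prove $\Delta(D)\ge\Phi(e)$ for each $0<e<\varepsilon$. Suppose instead that $\Delta(D)<\Phi(e)-5/J$ for some integer $J\ge2$. Then $\Delta(D)<q$, so $T_D$ is nonempty in every layout.

A *state* is a list $\omega^1,\dots,\omega^J$ of finitely supported probability measures. Its pooled distribution is $\mu=J^{-1}\sum_i\omega^i*U$.

*One step.* Fix an index $l$, and suppose that $\omega^i$ is $(1/J)$-paired for every $i\ne l$. Split these $J-1$ measures by Lemma 2, and list all the parts as $\nu_1,\dots,\nu_m$, where $m=2J(J-1)$. Form the layout whose $j$th group has the subprobability distribution
$$J^{-1}(\nu_j+\omega^l/m)*U .$$
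Every group has positive probability, and $y$ has distribution $\mu$. By Lemma 2(i), for every $a$,
$$\sum_j|G_j(a)|\ge\frac{(J-1)(\Phi(e)-2/J)-1}{J}\ge\Phi(e)-\frac4J. \tag{13}$$

Take a slope in $T_D$ and its best intercept in (5). The fitted values satisfy $\sum_j|G_j(a_j)|<\Phi(e)-5/J$. The Lipschitz constants of the $G_j$ sum to at most one. By (13), the $a_j$ cannot all lie in a closed interval of length $1/J$. Thus $\xi=m^{-1}\sum_j\delta_{-a_j}$ satisfies
$$Q(\xi,1/J)\le1-1/m. \tag{14}$$

Define a new state by translating each $\nu_j$ by $-a_j$ within its own $\omega^i$, and by replacing $\omega^l$ with $\omega^l*\xi$. The new pooled distribution is that of the fitted residuals. The slope $0$ was a competitor in the minimization, so $D$ has not increased.

*Iteration.* Perform $N_1$ steps with $l=1$, then $N_2$ steps with $l=2$, and so on up to $l=J$. Call these blocks *rounds*. By (9) and (14), at the end of round $l$ we have $Q(\omega^l)\le CJ\sqrt{m/N_l}$.

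Put $u=\min\{\kappa,1/J\}$. Choose $N_J,N_{J-1},\dots,N_1$, in this order, so that
$$CJ\sqrt{m/N_l}\;(2J)^{N_{l+1}+\dots+N_J}\le u\qquad(l=1,\dots,J).$$
Then choose $n$ with $(2/n)J^{N_1+\dots+N_J}\le1/J$, and start from $\omega^1=\dots=\omega^J=\omega_n$. This measure is $(2/n)$-paired, with
$$\Gamma=\frac\alpha n\sum_{i=n}^{2n-1}\delta_{(i,0)},\qquad F=(1-\alpha)\delta_0 .$$

By Lemma 2(ii), $\omega^l$ stays $(1/J)$-paired until round $l$ begins. From the end of that round onward it satisfies $Q(\omega^l)\le u$, and so it is again $(1/J)$-paired. Every step can therefore be carried out.

The final pooled distribution has density at most $J^{-1}\sum_iQ(\omega^i)\le\kappa$, and its criterion value is at most $D(r_n)$. This contradicts Lemma 1. □

*Proof of Theorem 2.* Fix $0<e<\varepsilon$, so that $e<1/6$ and $q/2-e>\tau e$. Suppose that the worst-case error over balanced two-group layouts is below $\tau e-\zeta$ for some $\zeta>0$.

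We use pooled distributions $((1-e)\nu+e\xi)*U$, where $\nu$ is a finitely supported probability measure and $\xi$ is a translate of the uniform distribution on $\{n,\dots,2n-1\}$. Let $[v_1,v_2]$ be the smallest interval carrying $\nu*U$, and suppose that $\xi$ is carried by $[v_2,\infty)$. Form the two groups
$$\tfrac12\,\nu*U\qquad\text{and}\qquad\big((\tfrac12-e)\nu+e\xi\big)*U .$$
A minimizing slope and its best intercept give $|G_1(a_1)|+|G_2(a_2)|<\tau e-\zeta$.

Outside $(v_1,v_2)$, both $|G_1|$ and $|G_2|$ are at least $q/2-e>\tau e$. Hence $a_1,a_2\in(v_1,v_2)$. On this interval $G_2=(1-2e)G_1+\tau e$, and $G_1$ has Lipschitz constant at most $1/2$. Consequently,
$$\tau e\le|G_2(a_2)|+|G_1(a_2)|<\tau e-\zeta+|a_1-a_2|/2 .$$
Thus $d=a_1-a_2$ satisfies $2\zeta<|d|\le v_2-v_1$.

Translating the second group by $d$ gives the fitted residuals up to a constant, so it does not increase $D$. It translates $\xi$ by $d$ and convolves $\nu$ with a distribution on $\{0,d\}$ whose two weights are at most $3/5$.

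Start from $\omega_n*U$ and repeat this step $N$ times. The length $v_2-v_1$ starts at one and at most doubles at each step, so the absolute shifts sum to at most $2^N-1$. If $n\ge2^{N+1}$, then $\xi$ stays in $[v_2,\infty)$ throughout. By (9) with $\ell=\zeta$, the final density is at most
$$C(1+1/\zeta)(2N/5)^{-1/2}+2/n .$$
For large $N$ this contradicts Lemma 1. Letting $e\uparrow\varepsilon$ completes the proof. □

**Lemma 3.** *The criteria $D_\varepsilon^{\rm LTQR}$ and $D_{\varepsilon,\eta}$ have minimizers in every layout and resist every level $e<\varepsilon$.*

*Proof.* The functions $S_\varepsilon$ and $S^\circ$ are 1-Lipschitz for the supremum norm of $r$, and the $w_k$ are 2-Lipschitz. The minima over $a$ in the definitions are attained, because $a$ can be restricted to the convex hull of the support of $r$. Both criteria are continuous in the slope.

In a layout with $|y|\le L$, the residuals of group $j$ lie in $I_j=[-L-a_j,L-a_j]$. Let $g(t)$ be the length of $(-\infty,t]\cap\bigcup_jI_j$. This map is nondecreasing and 1-Lipschitz, and it acts on each $I_j$ as a translation. Hence $g(y-a_z)=y-a'_z$ with all $|a'_j|\le2mL$. By (3), the minimization can be restricted to a compact set, so a minimizer exists.

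Now let $P=(1-e)P_0+eH$ and $r=y-x^Tb$. At $b=0$ both criteria are bounded uniformly in $H$, because $1-e>1-\varepsilon$. For $b\ne0$, (8) shows that an interval of length $\ell$ has probability at most $C_0\ell/\|b\|$ under the uncontaminated part. Put $\lambda=1-\varepsilon-e>0$. For every $\ell>0$,
$$D^{\rm LTQR}_\varepsilon(r)\ge q\ell\Big(\lambda-\frac{2C_0\ell}{\|b\|}\Big),\qquad D_{\varepsilon,\eta}(r)\ge\eta w_2(r)\ge\frac{\eta\lambda\|b\|}{2C_0}.$$
With $\ell=\|b\|^{1/2}$, both bounds tend to infinity with $\|b\|$, uniformly in $H$. Minimizers therefore exist and are uniformly bounded. □

*Proof of Theorem 3.* The BDP is given by Lemma 3. In a layout, let $r=y-a_z$ minimize $S_\varepsilon$, and let $\chi$ be an optimal weight in (4). The same fitted values minimize $E[\rho_\tau(y-a_z)\chi]$ with $\chi$ held fixed. Since $P(r=0)=0$, differentiation gives $E[\psi(r)\chi1_{\{z=j\}}]=0$ for each $j$. Therefore
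$$\sum_j|G_j(a_j)|\le E[\,|\psi(r)|(1-\chi)\,]\le\tau\varepsilon .$$
The bound $q$ holds for every slope.

For the reverse inequality, consider (7). The fit $a_j\equiv0$ has loss at most one. Put $\theta_0=\min\{\theta/J,1-\varepsilon-\theta\}$, and let $M$ be large. If some $|a_j|>qM/4$, the central part of that group has $|r|>\sqrt M$. The remote parts together put mass at most $2\varepsilon/\sqrt M\le M^{-1/2}$ on $\{|r|\le\sqrt M\}$. The loss is then at least $q\sqrt M(\theta_0-M^{-1/2})>1$.

A minimizer thus has $|a_j|\le qM/4$ for all $j$. For such fits, every loss in a remote part exceeds every loss in a central part, so exactly the remote parts are trimmed. The remaining loss is uniquely minimized at $a_j\equiv0$, the $\tau$th quantile of $U[-\tau,q]$.

It remains to bound $\sum_j|G_j(a)|$ from below for a common $a$. If $a\le M$, groups $1,\dots,J$ contribute at least $\varepsilon-q(\varepsilon+\theta)\ge\tau\varepsilon-\theta$. If $a>M$, group $0$ contributes $q(1-\varepsilon-\theta)$. With at most one exception, each other group has mass $0$ or $\varepsilon/J$ above $a$, and so contributes at least $(q\varepsilon-\theta)/J$. The total is then at least $q-2\theta-1/J$. Let $\theta\to0$ and $J\to\infty$. □

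*Proof of Theorem 4.* Lemma 3 gives the BDP and the existence of minimizers. Let $r$ be the residual of a minimizer in a layout. We are free to choose its intercept.

*Case 1: $D_{\varepsilon,\eta}(r)=D^\circ(r)+\eta w_2(r)$.* Then $r$ also minimizes $D^\circ+\eta w_2$. Choose the intercept so that $D^\circ(r)=S^\circ(r)$. Since $r$ has no atoms and $E|\psi(r)|\ge q>\gamma$, there is $c>0$ with
$$E[\,|\psi(r)|1_{\{|r|>c\}}]=\gamma .$$
Let $h=\pm1$ be the sign of $G_z(a_z)$, and put $r_t=r-th$ for $0\le t<c$. On $\{|r|>c\}$, the residuals $r_t$ and $r$ have the same sign. The definition of $S^\circ$ therefore gives
$$S^\circ(r_t)\le E[\rho_\tau(r_t)1_{\{|r|\le c\}}],$$
with equality at $t=0$. Also $w_2(r_t)\le w_2(r)+2t$. Using minimality and letting $t\downarrow0$, we obtain $E[h\psi(r)1_{\{|r|\le c\}}]\le2\eta$. Hence
$$\sum_j|G_j(a_j)|=E[h\psi(r)]\le\gamma+2\eta .$$

*Case 2: $D_{\varepsilon,\eta}(r)=w_1(r)=\sigma$.* Here $\sigma>0$, because $r$ has a bounded density. Choose the intercept so that $P(-\sigma\le r\le0)\ge1-\varepsilon$. Put
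$$u_j=P(z=j,\ r>0),\qquad u_+=\sum_ju_j,\qquad u_-=P(r<-\sigma),\qquad A=\sum_j\min\{u_j,q\pi_j\}.$$
Then $u_++u_-\le\varepsilon$, and the error at this intercept is
$$\sum_j|u_j-q\pi_j|=u_++q-2A .$$
Suppose that it exceeds $\gamma$. Since $2q\le1$,
$$2(A+qu_-)<u_++u_-+q-\gamma\le\varepsilon+q-\gamma=2\gamma. \tag{15}$$

Let $O=\{j:u_j>q\pi_j\}$. Raise the fitted values of all groups in $O$ by one common amount, large enough to make their residuals negative. Call the new residual $r'$, and let $V$ be the event that $z\in O$ or $r\notin[-\sigma,0]$. By (15),
$$E[\,|\psi(r')|1_V]\le\sum_{j\in O}q\pi_j+\tau\sum_{j\notin O}u_j+qu_-\le A+qu_-<\gamma .$$
Outside $V$ we have $\rho_\tau(r')\le q\sigma$. It follows that $S^\circ(r')\le q\sigma$. Moreover, the mass that lay in $[-\sigma,0]$ now lies in two intervals of length $\sigma$, so $w_2(r')\le\sigma$. Thus
$$D_{\varepsilon,\eta}(r')\le(q+\eta)\sigma<\sigma ,$$
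which contradicts minimality. The error in this case is therefore at most $\gamma$. □

## References

Adrover, J., Maronna, R.A. and Yohai, V.J., 2004. Robust regression quantiles. Journal of Statistical Planning and Inference 122, 187–202.

Berrendero, J.R. and Zamar, R.H., 2001. Maximum bias curves for robust regression with non-elliptical regressors. The Annals of Statistics 29, 224–251.

Bickel, P.J. and Lehmann, E.L., 1979. Descriptive statistics for nonparametric models IV. Spread. In: Jurečková, J. (Ed.), Contributions to Statistics. Reidel, Dordrecht, 33–40.

Fasano, M.V., Maronna, R.A., Sued, M. and Yohai, V.J., 2012. Continuity and differentiability of regression M functionals. Bernoulli 18, 1284–1309.

Gneiting, T., 2011. Quantiles as optimal point forecasts. International Journal of Forecasting 27, 197–207.

Hawkins, D.M. and Olive, D., 1999. Applications and algorithms for least trimmed sum of absolute deviations regression. Computational Statistics & Data Analysis 32, 119–134.

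Hössjer, O., 1992. On the optimality of S-estimators. Statistics and Probability Letters 14, 413–419.

Klooster, J. and Nielsen, B., 2025. On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

Koenker, R. and Bassett, G., 1978. Regression quantiles. Econometrica 46, 33–50.

Neykov, N.M., Čížek, P., Filzmoser, P. and Neytchev, P.N., 2012. The least trimmed quantile regression. Computational Statistics & Data Analysis 56, 1757–1770.

Rogozin, B.A., 1961. An estimate for concentration functions. Theory of Probability and Its Applications 6, 94–97.

Rousseeuw, P.J., 1984. Least median of squares regression. Journal of the American Statistical Association 79, 871–880.

Rousseeuw, P.J. and Hubert, M., 1999. Regression depth. Journal of the American Statistical Association 94, 388–402.

Rousseeuw, P.J. and Yohai, V.J., 1984. Robust regression by means of S-estimators. In: Robust and Nonlinear Time Series Analysis, Lecture Notes in Statistics 26. Springer, New York, 256–272.

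Tableman, M., 1994. The asymptotics of the least trimmed absolute deviations (LTAD) estimator. Statistics and Probability Letters 19, 387–398.

Van Aelst, S. and Rousseeuw, P.J., 2000. Robustness of deepest regression. Journal of Multivariate Analysis 73, 82–106.

Yohai, V.J. and Zamar, R.H., 1993. A minimax-bias property of the least α-quantile estimates. The Annals of Statistics 21, 1824–1842.

You, Y. and Liu, J., 2026. Robustness quantification of tail-trimming effects for interval CVaR based nonlinear regression. arXiv:2601.11420.
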